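# Equivalence and tightness of the time-block reformulation for fleet battery charging: a short proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Charging a large fleet of batteries under a limit on manual switchings leads to a large binary program. Fotedar, Wu, Kulcsár and Jörnsten (2025) decompose it and replace the slower Lagrangian subproblem by a time-block formulation. Their main theoretical result is that the replacement preserves optimality and that its linear relaxation maps onto a proper subset of the original relaxation. We prove both statements with one explicit mapping, which adds up the blocks covering a period and rescales. A single cancellation identity gives all the switching constraints, as well as an inequality that separates the two relaxations. Strictness, previously argued from one example, follows for every multiplier and every instance with at least two batteries, at least two periods and a positive switching limit. The mapping used in the original tightness proof is also covered. Finally, we show that tightness in this sense does not imply a better linear programming bound, and that clique constraints guarantee a bound at least as good as the original one.

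## 1. Introduction

Operators of shared e-scooters recharge hundreds of batteries a day at central depots. Hourly electricity prices reward interrupted charging, but staff can load or unload only a limited number of ports at a time. Fotedar et al. (2025), henceforth FWKJ, model this trade-off and apply Lagrangian decomposition. One subproblem is a network flow problem. The other contains the switching constraints, and they reformulate it with one variable per port and interval of time. Their Propositions 4.5 (equivalence) and 4.6 (tightness) justify this step. This paper gives a short, self-contained proof of both.

### 1.1. Literature Review

We first discuss the existing proof and then the classical ideas used in ours.

**Battery charging scheduling**

The argument of FWKJ is the only earlier one we know for this result. It characterizes the optimal solutions, recovers a schedule through an auxiliary binary program with four-index variables, and uses a second auxiliary program for fractional points. Feasibility is verified separately for each program. Two steps also need repair (Observation 4.4). We keep their idea of cutting the horizon at the switching times (their Prop. 4.4) and prove what we need of it. More recently, Cho et al. (2026) proved an equivalence theorem for a different battery-swapping model, which has no switching limit.

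**Interval formulations for scheduling problems**

Variables for whole on-intervals are well established (Queyranne and Wolsey, 2017; Knueven et al., 2018). It is standard to recover the state in a period by summing over the intervals that cover it, and to cancel common intervals when comparing adjacent periods. See, for example, Kalinowski et al. (2018, eq. (8) and the proof of Prop. 2). Strengthening pairwise conflicts to clique inequalities goes back to Padberg (1973). We borrow these ideas, but no proof below depends on a cited result.

### 1.2. Contributions

- We replace both auxiliary programs by one formula, and both feasibility verifications by one identity. The two formulations are left unchanged.
- We prove strictness for all multipliers and all instances with $B\ge2$, $T\ge2$ and $\gamma\ge1$, using one point with three nonzero coordinates.
- We determine what the result does and does not imply about linear programming (LP) bounds.

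### 1.3. Outline

Section 2 states the subproblem and Section 3 gives its two formulations. Section 4 contains the main results, whose complete proof consists of Proposition 4.1 and Appendix 1. Section 5 compares LP bounds, and Section 6 concludes.

## 2. Problem statement

Fix a Lagrangian multiplier $\boldsymbol\mu$. In FWKJ, charging battery $j$ at port $k$ in period $t$ then costs $\bar c_{jkt}=(1-\beta)c_t-\mu_{jkt}$, where $c_t$ is the electricity price and $0<\beta<1$. Since $\boldsymbol\mu$ is unrestricted, we treat $\bar{\mathbf c}$ as an arbitrary real vector. Table 1 lists the notation.

**Problem Statement 1** (Switching subproblem). *Assign at most one battery to each port in each period, using no battery after its deadline. The assignment at a port may change only through a switching, and at most $\gamma$ switchings may follow any period $t<T$. Minimize the assignment cost plus $w$ times the number of switchings.*

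**Table 1.** Notation

| Symbol | Description |
|---|---|
| $\mathcal B=\{1,\dots,B\}$, $\mathcal N=\{1,\dots,N\}$, $\mathcal T=\{1,\dots,T\}$ | batteries, ports, periods |
| $n(j)\in\mathcal T$ | deadline of battery $j$ (the end of its demand window) |
| $\gamma\in\mathbb Z_+$, $w\ge0$ | switching limit and switching cost |
| $s_{jkt}$ | battery $j$ is at port $k$ in period $t$; fixed to $0$ for $t>n(j)$ |
| $y_{kt}$, $1\le t<T$ | port $k$ is switched after period $t$ |
| $s_{kt}(S)$, $S\subseteq\mathcal B$ | shorthand for $\sum_{j\in S}s_{jkt}$ |

## 3. Mathematical model

The original formulation $F_{\rm r}$ (FWKJ, eq. (5c) and Observation 4.1) has binary variables $\mathbf y,\mathbf s$:

$$
\begin{aligned}
\min\quad&\bar{\mathbf c}\cdot\mathbf s+w\textstyle\sum_{k,t}y_{kt}&&&&\text{(1a)}\\
\text{s.t.}\quad&s_{k,t+1}(\mathcal B)-s_{kt}(\mathcal B)\le y_{kt},&&k\in\mathcal N,\ 1\le t<T,&&\text{(1b)}\\
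&s_{jkt}-s_{jk,t+1}\le y_{kt},&&j\in\mathcal B,\ k\in\mathcal N,\ 1\le t<T,&&\text{(1c)}\\
&s_{kt}(\mathcal B)\le1,&&k\in\mathcal N,\ t\in\mathcal T,&&\text{(1d)}\\
&\textstyle\sum_ky_{kt}\le\gamma,&&1\le t<T.&&\text{(1e)}
\end{aligned}
$$

A *block* is a set $I=(a,b]=\{a+1,\dots,b\}$ with $0\le a<b\le T$. It *starts* at $a$ and *ends* at $b$. Its cost at port $k$ is

$$
d_{kI}:=\min_{j:\,n(j)\ge b}\ \sum_{t\in I}\bar c_{jkt},
$$

where $\min\emptyset=+\infty$. Let $\mathcal T^k_<$ be the set of blocks with $d_{kI}<0$. For each of them, fix a battery $j(k,I)$ attaining the minimum. Variables $\lambda_{kI}$ exist only for $I\in\mathcal T^k_<$, and sums of these variables range only over such blocks.

The time-block formulation $F_{\rm tb}$ (FWKJ, model (12)) has binary variables $\mathbf y,\boldsymbol\lambda$:

$$
\begin{aligned}
\min\quad&\mathbf d\cdot\boldsymbol\lambda+w\textstyle\sum_{k,t}y_{kt}&&&&\text{(2a)}\\
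\text{s.t.}\quad&\lambda_{kI}+\lambda_{kJ}\le1,&&k\in\mathcal N,\ I\ne J\in\mathcal T^k_<,\ I\cap J\ne\emptyset,&&\text{(2b)}\\
&\textstyle\sum_{I\text{ starts at }t}\lambda_{kI}\le y_{kt},&&k\in\mathcal N,\ 1\le t<T,&&\text{(2c)}\\
&\textstyle\sum_{I\text{ ends at }t}\lambda_{kI}\le y_{kt},&&k\in\mathcal N,\ 1\le t<T,&&\text{(2d)}\\
&\textstyle\sum_ky_{kt}\le\gamma,&&1\le t<T.&&\text{(2e)}
\end{aligned}
$$

Let $P$ and $Q$ be the feasible sets of (1) and (2) when all variables range over $[0,1]$. These are the sets $\tilde P^{\mathbf y\text{-}\mathbf s}_{\rm LP}$ and $\tilde P^{\mathbf y\text{-}\lambda}_{\rm LP}$ of FWKJ. As in their eq. (14), the two are compared through a mapping $\Phi$ from $\boldsymbol\lambda$ to $\mathbf s$:

$$
\operatorname{proj}_\Phi(Q):=\{(\mathbf y,\Phi(\boldsymbol\lambda)):(\mathbf y,\boldsymbol\lambda)\in Q\}.
$$

## 4. Polyhedral analysis of the time-block reformulation

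We give the weight of each block to its battery $j(k,I)$, and scale down if some port is overloaded:

$$
M(\boldsymbol\lambda)_{jkt}:=\frac1\rho\sum_{I\ni t,\ j(k,I)=j}\lambda_{kI},
\qquad
\rho:=\max\Big\{1,\ \max_{k,t}\sum_{I\ni t}\lambda_{kI}\Big\}.
\tag{3}
$$

**Proposition 4.1** (Properties of the mapping $M$). *Let $(\mathbf y,\boldsymbol\lambda)\in Q$ and $\mathbf s=M(\boldsymbol\lambda)$. Then $(\mathbf y,\mathbf s)\in P$, $\ \bar{\mathbf c}\cdot\mathbf s=\mathbf d\cdot\boldsymbol\lambda/\rho$, and*

$$
|s_{k,t+1}(S)-s_{kt}(S)|\le y_{kt},\qquad S\subseteq\mathcal B,\ k\in\mathcal N,\ 1\le t<T.
\tag{4}
$$

*Proof.* Blocks containing both $t$ and $t+1$ cancel, so

$$
\rho\,\big(s_{k,t+1}(S)-s_{kt}(S)\big)
=\sum_{\substack{I\text{ starts at }t\\ j(k,I)\in S}}\lambda_{kI}
\;-\sum_{\substack{I\text{ ends at }t\\ j(k,I)\in S}}\lambda_{kI}.
$$

Both sums lie in $[0,y_{kt}]$ by (2c) and (2d). Since $\rho\ge1$, this proves (4). The cases $S=\mathcal B$ and $S=\{j\}$ give (1b) and (1c).

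Clearly $\mathbf s\ge\mathbf 0$. The choice of $\rho$ gives (1d), the choice of $j(k,I)$ respects the deadlines, and (1e) is (2e). Finally, block $I$ at port $k$ contributes $d_{kI}\lambda_{kI}/\rho$ to $\bar{\mathbf c}\cdot\mathbf s$. □

At binary points of $Q$ we have $\rho=1$. This leads to the first main result, Proposition 4.5 of FWKJ.

**Proposition 4.2** (Equivalence). *The formulations $F_{\rm r}$ and $F_{\rm tb}$ attain the same optimal value. If $(\mathbf y^*,\boldsymbol\lambda^*)$ is optimal for $F_{\rm tb}$, then $(\mathbf y^*,M(\boldsymbol\lambda^*))$ is optimal for $F_{\rm r}$. (Proof in Appendix 1.)*

The mapping $M$ also gives tightness. Because the projection depends on the mapping, we additionally treat the one chosen by FWKJ in their eq. (22):

$$
M_1(\boldsymbol\lambda)\in\arg\min_{\mathbf 0\le\mathbf s\le\mathbf 1}\Big\{\bar{\mathbf c}\cdot\mathbf s\ :\ \sum_{t\in I}s_{kt}(\mathcal B)\le|I|\,\lambda_{kI},\ \ k\in\mathcal N,\ I\in\mathcal T^k_<\Big\}.
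\tag{5}
$$

Setting a coordinate to zero preserves feasibility in (5), so some minimizer vanishes wherever $\bar c_{jkt}\ge0$. We let $M_1(\boldsymbol\lambda)$ be any such minimizer. A tie rule is necessary: for $\bar{\mathbf c}=\mathbf 0$, every point of the cube is a minimizer, including those that violate (1d).

The second main result is Proposition 4.6 of FWKJ.

**Proposition 4.3** (Tightness). *Let $\Phi$ be $M$ or $M_1$. Then $\operatorname{proj}_\Phi(Q)\subseteq P$. If $B\ge2$, $T\ge2$ and $\gamma\ge1$, the inclusion is strict for every $\bar{\mathbf c}$. (Proof in Appendix 1.)*

FWKJ argue strictness from one instance with $B=4$ and $T=5$, which these conditions cover. Some condition is needed: if $B=T=1$ and all costs are negative, then $P=Q=[0,1]^N$ and both mappings are the identity.

**Observation 4.4** (Two repairs to the original argument). *First, the recovery program (19) of FWKJ can lose optimality. Take one port, one battery with deadline $T=2$, $\bar{\mathbf c}=(-1,-1)$ and $w>0$. The unique optimum of $F_{\rm tb}$ selects $(0,2]$ and has value $-2$. Their constraints (19b)–(19c) for the two unselected one-period blocks force $\mathbf s=\mathbf 0$, of value $0$.*

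*Second, their point witnessing strictness has $s_{415}-s_{414}=0.8$ and $y_{14}=0$, with the other batteries absent. It violates (1b) and so lies outside $P$. Our proof uses neither step.*

## 5. Comparing lower bounds

The mappings above need not preserve cost at fractional points, so LP bounds require a separate discussion. Let $Q^{\rm cl}$ be obtained from $Q$ by replacing (2b) with the $NT$ clique constraints

$$
\sum_{I\ni t}\lambda_{kI}\le1,\qquad k\in\mathcal N,\ t\in\mathcal T.
\tag{6}
$$

Write $z(\cdot)$ for the minimum of (1a) or (2a) over a relaxation.

**Proposition 5.1** (LP bounds).

- *The set $Q^{\rm cl}$ is contained in $Q$ and has the same binary points. On $Q^{\rm cl}$, the mapping $M$ is linear and preserves the objective. Hence $z(Q^{\rm cl})\ge z(P)$, and this inequality can be strict.*
- *There is an instance with $z(Q)<z(P)$. For that instance, no mapping from $Q$ to $P$ preserves the objective.*

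*Proof.* Overlapping blocks share a period, so (6) implies (2b). For binary $\boldsymbol\lambda$, both say that the selected blocks at each port are disjoint. Under (6) we have $\rho=1$, so Proposition 4.1 gives the first assertion apart from strictness.

For the two examples, take one port, $\gamma=1$, and two batteries with deadline $T$. Put $w=1/T$, the value FWKJ prescribe for unit electricity prices.

Let $T=2$ and give each battery the costs $(-1,1)$. The only negative block is $(0,1]$, and its weight is at most $y_{11}$, so $z(Q^{\rm cl})=-\tfrac12$. The point with $s_{111}=s_{211}=y_{11}=\tfrac12$ and all other coordinates zero lies in $P$ and has value $-\tfrac34$.

Now let $T=3$ and give each battery the costs $(0,-1,0)$. Then $z(P)\ge-1$ by (1d). The negative blocks are $(0,2]$, $(0,3]$, $(1,2]$ and $(1,3]$, each of cost $-1$. Give each weight $\tfrac12$ and put $y_{11}=y_{12}=1$. This point lies in $Q$ and has value $-2+\tfrac23<-1$. □

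## 6. Conclusion and limitations

Equivalence and tightness of the time-block formulation follow from two elementary facts. A sum of blocks changes only where a block starts or ends, and a binary schedule is constant between switchings. Neither fact requires an auxiliary optimization problem.

Tightness in the sense of FWKJ is an inclusion of sets, and for the pairwise constraints (2b) it cannot be upgraded to dominance of LP bounds. The constraints (6) provide that dominance. The Lagrangian dual function is the same with either choice, since it depends only on the binary optimum. We have not tested the effect of (6) on running times.

## Appendix 1

**Proof of Proposition 4.2** (Equivalence). Both binary feasible sets are finite and contain the origin, so both optima exist.

Let $(\mathbf y,\boldsymbol\lambda)$ be feasible for $F_{\rm tb}$. By (2b), the selected blocks at each port are disjoint, so $\rho=1$ and $M(\boldsymbol\lambda)$ is binary. By Proposition 4.1, $(\mathbf y,M(\boldsymbol\lambda))$ is feasible for $F_{\rm r}$ and has the same value.

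Conversely, let $(\mathbf y,\mathbf s)$ be feasible for $F_{\rm r}$. For each port $k$, divide $\mathcal T$ into pieces by cutting after every $t$ with $y_{kt}=1$. If $y_{kt}=0$, the differences $s_{jk,t+1}-s_{jkt}$ are nonnegative by (1c) and have nonpositive sum by (1b), so they all vanish. By (1d), the port is therefore idle throughout a piece $I$ or holds one battery throughout it. In both cases the piece contributes at least $\min\{0,d_{kI}\}$ to $\bar{\mathbf c}\cdot\mathbf s$.

Set $\lambda_{kI}=1$ for the pieces with $d_{kI}<0$, and $\lambda_{kI}=0$ for all other blocks. Then $\mathbf d\cdot\boldsymbol\lambda\le\bar{\mathbf c}\cdot\mathbf s$. The pieces are disjoint, which gives (2b). For $1\le t<T$, exactly $y_{kt}$ pieces start at $t$ and exactly $y_{kt}$ end there, which gives (2c) and (2d). Since (2e) is (1e), the point $(\mathbf y,\boldsymbol\lambda)$ is feasible for $F_{\rm tb}$, with no larger value.

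Hence the optimal values agree, and $M$ takes optimal solutions to optimal solutions. □

**Proof of Proposition 4.3** (Tightness). Every point of $\operatorname{proj}_\Phi(Q)$ lies in $P$ and satisfies (4). For $\Phi=M$, this is Proposition 4.1.

For $\Phi=M_1$, let $(\mathbf y,\boldsymbol\lambda)\in Q$ and $\mathbf s=M_1(\boldsymbol\lambda)$. If $s_{kt}(\mathcal B)>0$, then $\bar c_{jkt}<0$ for some $j$ with $n(j)\ge t$. Hence $\{t\}\in\mathcal T^k_<$, and (5) gives $s_{kt}(\mathcal B)\le\lambda_{k\{t\}}\le1$. This proves (1d). The block $\{t\}$ ends at $t$ and the block $\{t+1\}$ starts there, so (2d) and (2c) put both $s_{kt}(S)$ and $s_{k,t+1}(S)$ in $[0,y_{kt}]$. This proves (4), and with it (1b) and (1c). Again (1e) is (2e).

For strictness, put

$$
s_{111}=s_{211}=y_{11}=\tfrac12
$$

and set all other coordinates to zero. No port's load increases over time, the only decreases of individual variables equal $y_{11}$, all loads are at most $1$, and $\tfrac12\le\gamma$. The point therefore lies in $P$. It violates (4) for $S=\mathcal B$ and $k=t=1$, where the left side is $1$ and the right side is $\tfrac12$. Hence it is not in $\operatorname{proj}_\Phi(Q)$. □
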